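# How Far Can Relative Effects Be Improved? Sample Size Bounds for Transitive Comparisons in Split-Plot Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based multiple comparisons in split-plot designs are commonly formulated with unweighted relative effects. Unlike pairwise Mann–Whitney effects, these cannot order the cells in a cycle. We determine what this costs in sample size and how much another effect measure could save.

Consider a balanced design with $a$ groups, $d$ repeated measures, $m=ad$ cells and unrestricted distributions. A procedure must control the familywise error rate, including directional errors. It must also detect, with prescribed power, any stochastically ordered pair of cells whose Mann–Whitney effect is at least $(1+\Delta)/2$. For fixed $\Delta<1/2$, every transitive effect needs at least order $m^2$ subjects per group, and every continuous one needs at least order $m^2\log m$. For pairwise effects, order $\log m$ suffices. If $d\ge2$, relative effects need $(2+o(1))m^2\log m/\Delta^2$ subjects as $m\to\infty$, so they are rate optimal among continuous effects. A reweighted reference distribution lowers the constant $2$ to $2/3$. Among continuous effects, this factor of three is best possible in the limit $d\to\infty$, $\Delta\to0$.

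**Keywords:** Minimax Lower Bounds, Multiple Comparisons, Nontransitive Dice, Relative Effects, Split-Plot Designs

## 1 Introduction

The analysis of a repeated measures experiment usually ends with statements that one treatment or time point yields larger responses than another. Without a parametric model, two distributions $F_u,F_v$ are most often compared by the Mann–Whitney effect $w_{uv}=\int F_u\,dF_v$. This comparison is not transitive. Long cycles exist in which all successive effects are close to $3/4$, although they cannot all exceed it (Usiskin, 1964; Trybuła, 1965). Brown & Hettmansperger (2002), Thangavelu & Brunner (2007) and Brunner et al. (2018) discuss the consequences for rank tests.

The established remedy compares all $m$ distributions with their unweighted mean $G$, through the relative effects $p_u=\int G\,dF_u$. Konietschke et al. (2012) derived multiple contrast testing procedures (MCTPs) and simultaneous confidence intervals (SCIs) for these effects, and Brunner et al. (2017) developed global tests. Umlauft et al. (2017) extended the MCTPs and SCIs to split-plot designs and calibrated them by a wild bootstrap.

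Their theory concerns the asymptotic level in a fixed design. It leaves open how much power could be gained by other critical values, other statistics, or another transitive effect. Joint and pairwise ranking have been compared for particular tests (e.g. Fligner, 1985). Lumley & Gillen (2016) and Hązła et al. (2020, Section 6) describe which two-sample comparisons are transitive. To our knowledge, no sample size bound that covers all transitive effects has been given.

The present work provides such a bound and attains it up to an explicit factor. We fix a level and a power, and ask that stochastically ordered pairs with $w_{uv}\ge w_0$ be detected whatever the other cells look like. In balanced designs with unrestricted distributions, we obtain the following for $1/2<w_0<3/4$.

1. Transitivity forces at least order $m^2$ subjects per group. If the effect is continuous, as uniformly shrinking SCIs require, it forces order $m^2\log m$.
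2. The relative effects attain the order $m^2\log m$. For designs with repeated measures we find their exact constant.
3. As $m\to\infty$, an explicit new effect needs at most a third of their sample size in such designs. With many repeated measures and $w_0$ tending to $1/2$, no continuous effect does asymptotically better.

The value $3/4$ is a true threshold, since above it order $\log m$ is attainable by a continuous transitive effect. The lower bound uses dice obtained by rounding a logistic variable on shifted grids. A topological argument shows that every continuous effect that can meet our requirements assigns the same value to all dice of one such cycle.

We write $\|\cdot\|$ for the supremum norm and $\bar x$ for the mean of the entries of a vector $\mathbf x$. Moreover, $\operatorname{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$.

Section 2 sets up the model, and Section 3 states the results. Section 4 gives numerical values and Section 5 discusses the scope of the bounds. Auxiliary lemmas and all proofs are in the Appendix.

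## 2 Statistical Model

We use the model of Umlauft et al. (2017) with equal group sizes. The vectors
$$\mathbf X_{ik}=(X_{i1k},\dots,X_{idk})',\qquad i=1,\dots,a;\ k=1,\dots,n,$$
are independent, and identically distributed within groups. Their distributions are otherwise arbitrary.

The $m=ad\ge2$ cells $(i,j)$ are numbered $u=1,\dots,m$ in lexicographic order. An observation $X_u$ from cell $u$ has the normalized distribution function $F_u(x)=P(X_u<x)+\frac12P(X_u=x)$. Put $\mathbf F=(F_1,\dots,F_m)'$ and
$$w_{uv}=\int F_u\,dF_v=1-w_{vu},\qquad p_u=\frac1m\sum_{r=1}^m w_{ru}.$$

### 2.1 Effects, hypotheses and sample size

A *transitive effect* is any map $\mathbf F\mapsto\boldsymbol\theta(\mathbf F)\in\mathbb R^m$. Each component may depend on all marginal distributions, and no symmetry or rank invariance is assumed.

The effect is *continuous* if it is continuous in total variation. Only continuity of the differences $\theta_v-\theta_u$ will be used. This is necessary for SCIs with a fixed coverage above $1/2$ whose lengths tend to zero uniformly, because for fixed $n$ and independent cells the law of the data depends continuously on $\mathbf F$.

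A *procedure* for $\boldsymbol\theta$ makes declarations of the form "$\theta_u<\theta_v$". It has *level* $\alpha$ if, under every distribution in the model, the probability of at least one false declaration is at most $\alpha$. Any $(1-\alpha)$-SCIs for the all-pairs contrasts give such a procedure.

Power is required only where the direction of the difference is undisputed, namely on
$$\mathcal A_{uv}(\Delta)=\{F_u\ge F_v\text{ pointwise and }2w_{uv}-1\ge\Delta\},\qquad 0<\Delta\le1.$$

**Definition 2.1.** Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $n_{\boldsymbol\theta}(\Delta)$ be the smallest $n$ for which some level $\alpha$ procedure declares $\theta_u<\theta_v$ with probability at least $1-\beta$, for every $u\neq v$ and every distribution in $\mathcal A_{uv}(\Delta)$. If there is no such $n$, put $n_{\boldsymbol\theta}(\Delta)=\infty$.

Since subjects can be discarded, our lower bounds apply to the largest group of an unbalanced design and our upper bounds to the smallest.

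### 2.2 Estimation

A hat indicates that $\mathbf F$ is replaced by the normalized empirical distribution functions. Put $D_u=\|\widehat F_u-F_u\|$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives
$$P(D_u\ge x)\le2e^{-2nx^2},\qquad\text{and hence}\qquad \mathbb E D_u\le 2/\sqrt n.\tag{2.1}$$
Integrating over level sets shows that
$$\Big|\int f\,d(F-F')\Big|\le\|F-F'\|\qquad\text{for nondecreasing }f:\mathbb R\to[0,1].\tag{2.2}$$
Thus $|\widehat w_{uv}-w_{uv}|\le D_u+D_v$. If the nontransitive declarations "$w_{uv}>1/2$" are acceptable, $O(\log m/\Delta^2)$ subjects per group therefore suffice. This is the benchmark for the next section.

## 3 Sample Size Bounds

Throughout, $\alpha$ and $\beta$ are fixed. All $o(1)$ terms are uniform in $\Delta$, in the effect and in the design.

### 3.1 Lower bounds for all transitive effects

For $0<\Delta<1/2$ define
$$h=h(\Delta)=\log\frac{(1+\Delta)(1+2\Delta)}{(1-\Delta)(1-2\Delta)}.$$
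Note that $h=6\Delta+O(\Delta^3)$ as $\Delta\to0$.

**Theorem 3.1.** *Let $0<\Delta<1/2$.*

*(a) In every design, every transitive effect satisfies*
$$n_{\boldsymbol\theta}(\Delta)\ge 12\operatorname{kl}(1-\beta,\alpha)\,\frac{m^2}{h^2}.$$

*(b) Every continuous transitive effect satisfies*
$$n_{\boldsymbol\theta}(\Delta)\ge(12-o(1))\frac{m^2\log m}{h^2}\qquad(m\to\infty).$$
*If $d\to\infty$, with $a$ arbitrary, the constant $12$ can be replaced by $24$.*

In the alternatives used in the proof, the two cells in question differ by a pure location shift. In (b), the null distribution satisfies $\theta_1=\dots=\theta_m$. For a continuous effect that orders the pairs in $\mathcal A_{uv}(\Delta)$ correctly, such as $\mathbf p$, the bound therefore applies even to tests of this global hypothesis.

### 3.2 The unweighted relative effects

Both upper bounds use the same SCIs. Given positive weights $\omega_r=\omega_r(\mathbf F)$ with $\bar\omega=1$, put
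$$G^\omega=\frac1m\sum_r\omega_rF_r,\qquad \theta_u=\int G^\omega dF_u.\tag{3.1}$$
Let $\eta=(1+\log m)^{-1/5}$. For a constant $c$, the intervals for $\theta_v-\theta_u$ are
$$\widehat\theta_v-\widehat\theta_u\ \pm\ \left\{\frac\eta m\sum_r\widehat\omega_r|\widehat w_{rv}-\widehat w_{ru}|+(1+5\eta)(\widehat\omega_u+\widehat\omega_v)\,c\sqrt{\frac{2\log m}n}\right\}.\tag{3.2}$$
We declare $\theta_u<\theta_v$ if the lower limit is positive. For $\mathbf p$ we take $\omega_r=1$ and $c=1/2$.

**Theorem 3.2.** *As $m\to\infty$,*
$$n_{\mathbf p}(\Delta)\le(2+o(1))\frac{m^2\log m}{\Delta^2}.$$
*Equality holds if $d\ge2$ and $\Delta\le1/2$.*

Hence, for fixed $\Delta<1/2$, the effects used by Umlauft et al. (2017) have the optimal order among continuous effects.

### 3.3 A reweighted reference distribution

The constant $2$ arises because the standard deviation of $G(X_u)$ can approach $1/2$ in some cells. Its average over the cells, however, is at most $1/\sqrt{12}$. This suggests giving noisy cells more weight in the reference distribution, in analogy with Neyman allocation.

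For $\boldsymbol\lambda\in[0,\infty)^m$, let $\sigma_u(\boldsymbol\lambda)$ be the standard deviation of $\frac1m\sum_r\lambda_rF_r(X_u)$. Consider the equations
$$\lambda_u=1+b\,\sigma_u(\boldsymbol\lambda),\quad u=1,\dots,m,\qquad b=(1-\eta)\sqrt{12}.\tag{3.3}$$
By Lemma A.3 they have a unique solution, which is found by iteration from $(1,\dots,1)'$. Let $\mathbf p^*$ be the effect (3.1) with $\omega_u=\lambda_u/\bar\lambda$, and use (3.2) with $c=1/b$.

Like $p_u$, the number $p_u^*$ is the Mann–Whitney effect of cell $u$ against a mixture of all cells. It respects the stochastic order and is invariant under strictly increasing transformations. It treats the cells symmetrically and does not depend on $n,\alpha,\beta$ or $\Delta$.

**Theorem 3.3.** *The effect $\mathbf p^*$ is continuous and, as $m\to\infty$,*
$$n_{\mathbf p^*}(\Delta)\le\Big(\frac23+o(1)\Big)\frac{m^2\log m}{\Delta^2}.$$

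Together, Theorems 3.1–3.3 bound the possible improvement from both sides.

**Corollary 3.4.** *Let $0<\Delta<1/2$, and let $n_{\rm opt}(\Delta)$ be the minimum of $n_{\boldsymbol\theta}(\Delta)$ over all continuous transitive effects. As $d\to\infty$,*
$$3-o(1)\ \le\ \frac{n_{\mathbf p}(\Delta)}{n_{\rm opt}(\Delta)}\ \le\ (3+o(1))\Big(\frac{h}{6\Delta}\Big)^2.$$
*If also $\Delta\to0$, at any rate, then $n_{\rm opt}\sim n_{\mathbf p^*}\sim\frac13n_{\mathbf p}\sim\frac23m^2\log m/\Delta^2$.*

### 3.4 The role of the assumptions

Neither the restriction on $\Delta$ nor continuity can be dropped from Theorem 3.1(b).

**Theorem 3.5.** *There is a constant $C=C(\alpha,\beta)$ such that the following holds in every design.*

*(a) For each $\Delta>1/2$, some continuous transitive effect has $n_{\boldsymbol\theta}(\Delta)\le C\log m/(\Delta-\frac12)^2$.*

*(b) For each $\Delta>0$, some transitive effect has $n_{\boldsymbol\theta}(\Delta)\le Cm^2/\Delta^2$.*

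In particular, both parts of Theorem 3.1 have the correct order in $m$.

## 4 Numerical Illustration

The simulations and data examples of Umlauft et al. (2017) have $m=8$, $9$ and $12$ cells. Table 1 evaluates our formulas for these sizes.

*Table 1: The lower bound of Theorem 3.1(a) for $\alpha=0.05$ and $\beta=0.2$ (rounded down), and the asymptotic upper limit in Corollary 3.4 (rounded up).*

| $(1+\Delta)/2$ | $m=8$ | $m=9$ | $m=12$ | $3(h/6\Delta)^2$ |
|---|---|---|---|---|
| 0.55 | 3985 | 5043 | 8966 | 3.07 |
| 0.60 | 932 | 1180 | 2099 | 3.27 |
| 0.65 | 364 | 460 | 819 | 3.73 |
| 0.70 | 157 | 199 | 355 | 4.83 |

With twelve cells and an effect of $0.6$, no transitive effect can guarantee 80% power with 2000 subjects per group, even if the cells are independent. For Bonferroni-adjusted pairwise Wilcoxon tests, the approximation of Noether (1987) suggests about 300.

## 5 Discussion and Conclusion

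For Mann–Whitney effects below $3/4$, the large worst-case sample size of the relative effects is a consequence of transitivity. No resampling scheme and no other continuous transitive effect can reduce its order. The constant can be reduced, and for small effects and many repeated measures the best possible factor is three.

These are worst-case results. The unfavorable distributions take a number of distinct values that grows with $m$, so the lower bounds do not cover a fixed ordinal scale or a parametric submodel. The sharp constants use negative dependence within subjects. The upper bounds are attained by the conservative intervals (3.2), whose remainder terms vanish slowly, and we make no corresponding claim for the wild bootstrap.

We have not determined the exact optimal constant for fixed $\Delta$ or for bounded $d$. Theorem 3.1 also leaves out the boundary case $\Delta=1/2$.

## Appendix A: Technical Details

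### A.1 The rounded logistic distribution

Let $L$ have the distribution function $\Lambda(x)=1/(1+e^{-x})$ and the density $g$.

**Lemma A.1.** *(i) The log-likelihood ratio of the laws of $L+\mu$ and $L$ is bounded in absolute value by $|\mu|$. Their Kullback–Leibler divergence is at most $\mu^2/6$.*

*(ii) Let $0<\Delta<1/2$ and $t\in\mathbb R$. Two independent copies of $\lfloor(L-t)/h\rfloor$ coincide with probability $\tau\ge\Delta$.*

*Proof.* (i) The first claim follows from $|g'/g|\le1$. Moreover,
$$\log\frac{g(y)}{g(y+\mu)}=-\mu+2\log\{1+(e^\mu-1)\Lambda(y)\}.$$
Integration against $g$ gives $\mu\coth(\mu/2)-2$. This is at most $\mu^2/6$ because $x\coth x\le1+x^2/3$.

(ii) Put $x_k=\Lambda(t+kh)$ and $\delta_k=x_{k+1}-x_k$, so that $\tau=\sum_{k\in\mathbb Z}\delta_k^2$. The numbers $x_{k+1}(1-x_k)$ and $x_k(1-x_{k+1})$ have ratio $e^h$ and difference $\delta_k$. With $T=\tanh(h/2)=3\Delta/(1+2\Delta^2)$, it follows that
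$$\delta_k^2=T\delta_k(x_k+x_{k+1}-2x_kx_{k+1})=T\Big\{\int_{x_k}^{x_{k+1}}2x(1-x)\,dx+\frac23\delta_k^3\Big\}.$$
Summing over $k$ and using the Cauchy–Schwarz bound $\sum\delta_k^3\ge\tau^2$ gives $\tau\ge T(1+2\tau^2)/3$. Equivalently, $\tau/(1+2\tau^2)\ge\Delta/(1+2\Delta^2)$. Since $x/(1+2x^2)$ is strictly increasing on $[0,1/2]$, we get $\tau\ge\Delta$. $\square$

### A.2 Testing against many alternatives

The next lemma is the standard truncated likelihood ratio argument (cf. Ingster & Suslina, 2003).

**Lemma A.2.** *Under $P_0$, let the data be a function of $K\ge2$ independent i.i.d. samples of size $n$, with laws $Q_1,\dots,Q_K$, and of further independent variables. Let $P_k$ arise by changing only $Q_k$, to $\widetilde Q_k$. Suppose that under $\widetilde Q_k$, the variable $\log(d\widetilde Q_k/dQ_k)$ has mean at most $\kappa$ and variance at most $6\kappa$. If $0<\gamma<1/2$ and $n\kappa\le(1-2\gamma)\log K$, then every test $\varphi$ satisfies*
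$$\min_{1\le k\le K}\mathbb E_k\varphi\le\mathbb E_0\varphi+K^{-\gamma/2}+\frac6{\gamma^2\log K}.$$

*Proof.* Let $R_k$ be the likelihood ratio of the $k$th sample. Chebyshev's inequality for $\log R_k$ gives $P_k(R_k>K^{1-\gamma})\le6/(\gamma^2\log K)$.

Under $P_0$, the variable $M=K^{-1}\sum_kR_k\mathbb 1\{R_k\le K^{1-\gamma}\}$ has mean at most $1$. By independence, its variance is at most $K^{-\gamma}$. Hence $\mathbb E_0(\varphi M)\le\mathbb E_0\varphi+K^{-\gamma/2}$. Finally, $K^{-1}\sum_k\mathbb E_k\varphi\le\mathbb E_0(\varphi M)+6/(\gamma^2\log K)$. $\square$

### A.3 Weights and confidence intervals

We use three properties of a weight map $\boldsymbol\omega$ with $\bar\omega=1$. Each is required for all $\mathbf F,\mathbf F'$ and $u$.

- **(W1)** $\omega_u\ge\eta$.
- **(W2)** The standard deviation of $G^\omega(X_u)$ is at most $c\,\omega_u$.
- **(W3)** If $\max_r\|F_r-F_r'\|\le\eta^4/1600$, then $|\omega_u(\mathbf F)-\omega_u(\mathbf F')|\le\eta\,\omega_u(\mathbf F')$.

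Constant weights satisfy them with $c=1/2$.

**Lemma A.3.** *Equation (3.3) has a unique solution. The weights $\omega_u=\lambda_u/\bar\lambda$ are continuous in $\mathbf F$ and satisfy (W1)–(W3) with $c=1/b$.*

*Proof. Existence.* Nondecreasing functions of $X_u$ have nonnegative covariances. Hence $\sigma_u(\boldsymbol\lambda)$ is nondecreasing in each $\lambda_r$. It is also homogeneous of degree one.

For positive $\boldsymbol\lambda$, let $H=\sum_r\lambda_rF_r/(m\bar\lambda)$ and $Z\sim H$. By the quantile transformation, $H(Z)$ is a conditional expectation of a uniform variable, so $\operatorname{Var}H(Z)\le1/12$. The law of total variance for the mixture $H$ gives
$$\sum_u\frac{\lambda_u}{m\bar\lambda}\Big(\frac{\sigma_u(\boldsymbol\lambda)}{\bar\lambda}\Big)^2\le\frac1{12}.$$
By Jensen's inequality, $\frac1m\sum_u\lambda_u\sigma_u(\boldsymbol\lambda)\le\bar\lambda^2/\sqrt{12}$.

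Suppose that $1\le\lambda_u\le1+b\sigma_u(\boldsymbol\lambda)$ for all $u$. Then
$$\bar\lambda^2\le\frac1m\sum_u\lambda_u^2\le\bar\lambda+(1-\eta)\bar\lambda^2,$$
so $\bar\lambda\le1/\eta$. The iterates of (3.3) started at $(1,\dots,1)'$ increase and therefore obey this bound. They converge to a solution. Every solution has $\lambda_u\ge1$, $\bar\lambda\le1/\eta$ and $\sigma_u(\boldsymbol\lambda)\le\lambda_u/b$, which gives (W1) and (W2).

*Stability.* Let $\boldsymbol\lambda,\boldsymbol\lambda'$ be solutions for $\mathbf F,\mathbf F'$, and put $\varepsilon=\max_r\|F_r-F'_r\|$. Form both $H$ and $H'$ with the weights $\boldsymbol\lambda$. By (2.2), the first moments of $H(X_u)$ and $H'(X'_u)$ differ by at most $2\varepsilon$, and the second moments by at most $3\varepsilon$. The variances thus differ by at most $7\varepsilon$, and
$$b\,|\sigma_u(\boldsymbol\lambda)-\sigma'_u(\boldsymbol\lambda)|\le b\bar\lambda\sqrt{7\varepsilon}\le\xi:=10\sqrt\varepsilon/\eta.$$

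We now use the usual comparison argument for monotone homogeneous maps. Let $t=\max_r\lambda'_r/\lambda_r$ be attained at $u$. Then
$$t\lambda_u=1+b\sigma'_u(\boldsymbol\lambda')\le1+tb\sigma_u'(\boldsymbol\lambda)\le1+t(\lambda_u-1+\xi),$$
so $t(1-\xi)\le1$. If $\xi<1$, symmetry shows that all ratios $\lambda_u/\lambda'_u$ lie between $1-\xi$ and $(1-\xi)^{-1}$. This proves uniqueness and continuity.

If $\varepsilon\le\eta^4/1600$, then $\xi\le\eta/4$. The ratio $\omega_u/\omega_u'$ then lies between $(1-\xi)^2\ge1-\eta$ and $(1-\xi)^{-2}\le1+\eta$, which is (W3). $\square$

**Lemma A.4.** *Assume (W1)–(W3) with $c\ge1/\sqrt{12}$. If $m\ge m_0(\alpha,\beta)$ and $n\ge m$, the intervals (3.2) have simultaneous coverage at least $1-\alpha$. If in addition*
$$n>8c^2\Big(\frac{1+6\eta}{1-\eta}\Big)^2\frac{m^2\log m}{\Delta^2},\tag{A.1}$$
*then the resulting procedure has power at least $1-\beta$ on every $\mathcal A_{uv}(\Delta)$.*

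*Proof. Coverage.* Put $\rho=c\sqrt{2\log m/n}$ and $Z_u=\int G^\omega d(\widehat F_u-F_u)$. Consider the three events
$$\max_rD_r\le\frac{\eta^4}{1600},\qquad\frac1m\sum_r\omega_rD_r\le\eta^2\rho,\qquad |Z_u|\le(1+\eta)\omega_u\rho\ \text{ for all }u.$$
Their probabilities tend to one as $m\to\infty$, uniformly over the model and over $n\ge m$. For the first, use (2.1) and a union bound. For the second, use Markov's inequality and $\eta^2\sqrt{\log m}\to\infty$. For the third, Bernstein's inequality with (W2) and (W1) gives, for large $m$,
$$P\big(|Z_u|>(1+\eta)\omega_u\rho\big)\le2\exp\Big\{-\frac{(1+\eta)^2\log m}{1+(1+\eta)\rho/(3c^2\omega_u)}\Big\}\le2m^{-1-\eta},$$
and $m^{-\eta}\to0$. Only the marginal distributions enter these bounds.

On the three events, for every $u$,
$$\Big|\frac1m\sum_r\omega_r\widehat w_{ru}-\theta_u\Big|\le\eta^2\rho+|Z_u|\le(1+2\eta)\omega_u\rho\le(1+5\eta)\widehat\omega_u\rho.$$
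Now take the difference for $v$ and $u$, and replace $\omega_r$ by $\widehat\omega_r$. By (W3), the change is bounded by the first term in the braces of (3.2). This proves coverage.

*Power.* Assume $\mathcal A_{uv}(\Delta)$. By Markov's inequality, $D:=D_u+D_v\le\eta^2\rho$ with probability tending to one. Put $e_r=\widehat w_{rv}-\widehat w_{ru}=\int(\widehat F_u-\widehat F_v)\,d\widehat F_r$. The stochastic ordering gives $e_r\ge-D$ for every $r$. Moreover, $e_u=e_v=\widehat w_{uv}-\frac12\ge\frac\Delta2-D$.

The function $x-\eta|x|$ is increasing and 2-Lipschitz. When $D\le\eta^2\rho$, the lower limit in (3.2) is therefore at least
$$(\widehat\omega_u+\widehat\omega_v)\Big\{\frac{(1-\eta)\Delta}{2m}-(1+5\eta)\rho\Big\}-2D\ \ge\ (\widehat\omega_u+\widehat\omega_v)\Big\{\frac{(1-\eta)\Delta}{2m}-(1+6\eta)\rho\Big\},$$
where we used (W1). This is positive under (A.1). $\square$

### A.4 A splitting lemma

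**Lemma A.5.** *There is an absolute constant $C_0\ge1$ with the following property. If $y_1,\dots,y_k$ have range at least $\delta>0$, then some real $r$ splits them into nonempty parts of sizes $k_1,k_2$ such that*
$$\sum_u|y_u-r|^{-4}\le C_0\delta^{-4}(k^4-k_1^4-k_2^4).$$

*Proof.* By scaling, reflection and translation, assume that $\delta=1$, that $\min y_u=0$, and that at most $k/2$ points lie in $[0,1/2)$. Let $N_j\ge1$ count the points below $b_j=2^{-(j+1)/2}$. Choose the first $j\ge1$ with $N_{j+1}>k2^{-j-1}$. Then $1\le N_j\le k2^{-j}$.

The interval $[b_{j+1},b_j]$ has length $\ell\asymp2^{-j/2}$. From its middle third, remove everything within distance $\ell/(12N_j)$ of one of the $N_j$ points. A set of measure at least $\ell/6$ remains. Averaging over this set yields an $r$ for which these points contribute at most
$$\frac6\ell\cdot N_j\cdot\frac23\Big(\frac{12N_j}{\ell}\Big)^3=O(k^44^{-j}).$$
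The other points contribute at most $81k\ell^{-4}=O(k^3)$, since $2^j\le k$.

The number $k_1$ of points below $r$ satisfies $k2^{-j-1}<k_1\le k/2$. The whole sum is thus $O(k_1k^3)$, whereas $k^4-k_1^4-k_2^4\ge4k_1k_2^3\ge k_1k^3/2$. $\square$

## Appendix B: The Proofs

### Proof of Theorem 3.1

*A family of cycles.* Let $S=\{\mathbf s\in[0,\infty)^m:\sum_us_u=h\}$. For $\mathbf s\in S$ put $t_0=0$ and $t_u=s_1+\dots+s_u$. Let $F_u^{\mathbf s}$ be the distribution of
$$\Big\lfloor\frac{L-t_u}{h}\Big\rfloor+\frac um,\qquad u=0,\dots,m.\tag{B.1}$$
Since $t_m=h$, we have $F_0^{\mathbf s}=F_m^{\mathbf s}$, and we identify cell $0$ with cell $m$. The map $\mathbf s\mapsto\mathbf F^{\mathbf s}$ is continuous in total variation. For every effect,
$$\sum_{u=1}^m\{\theta_u(\mathbf F^{\mathbf s})-\theta_{u-1}(\mathbf F^{\mathbf s})\}=0.\tag{B.2}$$

Suppose that $t_{u-1}$ and $t_u$ are replaced by a common value. Then cell $u$ is cell $u-1$ shifted by $1/m\in(0,1)$, so $2w_{u-1,u}-1$ is the tie probability $\tau$ of Lemma A.1(ii). The resulting distribution therefore lies in $\mathcal A_{u-1,u}(\Delta)$.

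Assume from now on that a procedure as in Definition 2.1 exists for the sample size $n$.

*Part (a).* Take all $s_u=h/m$, and generate the cells from independent copies of $L$. By (B.2), $\theta_u\le\theta_{u-1}$ for some $u$. The declaration $\theta_{u-1}<\theta_u$ then has probability at most $\alpha$. After $t_{u-1}$ and $t_u$ are replaced by their midpoint, it has probability at least $1-\beta$.

This change amounts to shifting $2n$ independent logistic variables by $\pm h/(2m)$. The data processing inequality and Lemma A.1(i) yield
$$\operatorname{kl}(1-\beta,\alpha)\le2n\cdot\frac16\Big(\frac h{2m}\Big)^2=\frac{nh^2}{12m^2}.$$

*Part (b), Step 1: a global null.* If $s_u=0$, then $\theta_{u-1}(\mathbf F^{\mathbf s})<\theta_u(\mathbf F^{\mathbf s})$. Otherwise a false declaration would have probability at least $1-\beta>\alpha$. By continuity, the sets
$$S_u=\{\mathbf s\in S:\theta_u(\mathbf F^{\mathbf s})\le\theta_{u-1}(\mathbf F^{\mathbf s})\}$$
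are closed. By (B.2), every $\mathbf s$ lies in some $S_u$, and necessarily $s_u>0$ for this $u$.

The lemma of Knaster, Kuratowski & Mazurkiewicz (1929) states that closed subsets $S_1,\dots,S_m$ of a simplex with $m$ vertices have a common point, provided that every face is covered by the sets indexed by its vertices. We have just verified this condition. Fix a common point $\mathbf s$. By (B.2),
$$\theta_1(\mathbf F^{\mathbf s})=\dots=\theta_m(\mathbf F^{\mathbf s}),$$
so every declaration is false at $\mathbf F^{\mathbf s}$.

*Step 2: many nearby alternatives.* Fix $\gamma\in(0,1/2)$ and let $d\ge6/\gamma$. At least $\gamma m/(1+\gamma)\ge2\gamma m/3$ indices satisfy $s_u\le(1+\gamma)h/m$. Discard those for which $u$ is the first cell of a group. There are at most $a\le\gamma m/6$ of them. Of the rest, keep the indices of the more frequent parity. This leaves $K\ge\gamma m/4$ disjoint pairs $(u-1,u)$, each within one group.

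Generate each such pair by using $L$ in (B.1) for cell $u-1$ and $-L$ for cell $u$ of the same subject. Use independent copies of $L$ for different pairs, for the remaining cells and for different subjects. Since $L$ is symmetric, this defines a distribution $P_0$ with marginals $\mathbf F^{\mathbf s}$.

Replacing $L$ by $L-s_u/2$ in one pair moves $t_{u-1}$ and $t_u$ to their midpoint. It therefore gives a distribution in $\mathcal A_{u-1,u}(\Delta)$. By Lemma A.1(i), the moment conditions of Lemma A.2 hold with
$$\kappa=\frac{(1+\gamma)^2h^2}{24m^2}.$$
Let $\varphi$ indicate that some declaration is made. Then $\mathbb E_0\varphi\le\alpha$, while $\mathbb E_k\varphi\ge1-\beta$ for all $k$. Once $m$ exceeds a bound depending only on $\alpha,\beta,\gamma$, Lemma A.2 forces
$$n>\frac{1-2\gamma}{(1+\gamma)^2}\cdot\frac{24m^2}{h^2}\log\frac{\gamma m}4.$$
As $\gamma$ is arbitrary, this gives the constant $24$.

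In a general design with $m\ge6/\gamma$, discard only $u=1$ and generate all cells independently. Each alternative now shifts two logistic samples, so $\kappa$ doubles. The same argument gives the constant $12$. $\square$

### Proof of Theorem 3.2

The upper bound is Lemma A.4 with $c=1/2$.

For the lower bound, fix $\gamma\in(0,1/4]$ and let $m$ be large. Since $d\ge2$, we can choose $K=\lfloor\gamma m\rfloor$ disjoint pairs of cells, each within one group. Let all other cells be identically zero. Generate the $k$th pair $(u,v)$ as
$$X_u=kY_k,\qquad X_v=-kY_k+B_k/2.$$
Here $Y_k\in\{-1,1\}$ has mean $\mu_k$, $B_k$ is Bernoulli with parameter $2\Delta$, and all these variables are independent.

Both cells take their values in the two blocks $[-k,-k+\frac12]$ and $[k,k+\frac12]$, in which no other cell has mass. The upper block has probability $(1+\mu_k)/2$ under $F_u$ and $(1-\mu_k)/2$ under $F_v$. Distinguishing whether independent draws fall into the same block gives
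$$2w_{uv}-1=\Delta(1-\mu_k^2)-\mu_k.$$
Exactly $M_k=m-2K+2(k-1)$ cells lie entirely between the two blocks, and the others have no mass there. Hence
$$m(p_v-p_u)=2w_{uv}-1+\sum_{r\ne u,v}\int F_r\,d(F_v-F_u)=\Delta(1-\mu_k^2)-(M_k+1)\mu_k.$$
This expression does not involve the other $\mu_j$. It has a zero between $0$ and $\mu_*=\Delta/\{(1-2\gamma)m\}$. Let $P_0$ use these zeros for all $k$. Changing one $\mu_k$ to $0$ gives a distribution $P_k$ in $\mathcal A_{uv}(\Delta)$.

Under $P_k$, the log-likelihood ratio of one $Y_k$ has mean $-\frac12\log(1-\mu_k^2)$ and variance $\operatorname{artanh}^2\mu_k$. As $\mu_*\le1/2$, Lemma A.2 applies with $\kappa=\mu_*^2/\{2(1-\mu_*^2)\}$. Let $\varphi$ indicate a declaration for one of the $K$ pairs. For large $m$ we obtain
$$n_{\mathbf p}(\Delta)>2(1-2\gamma)^3(1-\mu_*^2)\frac{m^2\log K}{\Delta^2}.$$
Let $m\to\infty$ and then $\gamma\to0$. $\square$

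### Proof of Theorem 3.3 and Corollary 3.4

Continuity of $\mathbf p^*$ follows from Lemma A.3 and (2.2). Lemma A.4 applies with $c=1/b$, and $8c^2=\frac23(1-\eta)^{-2}\to\frac23$. This proves the theorem.

Together with Theorem 3.1(b), it gives, as $d\to\infty$,
$$(24-o(1))\frac{m^2\log m}{h^2}\le n_{\rm opt}\le n_{\mathbf p^*}\le\Big(\frac23+o(1)\Big)\frac{m^2\log m}{\Delta^2}.$$
The corollary now follows from Theorem 3.2 and from $h/(6\Delta)\to1$ as $\Delta\to0$. $\square$

### Proof of Theorem 3.5

*Part (a).* We first recall the median argument for the Usiskin–Trybuła bound, allowing for ties. Attach an independent uniform variable $U_u$ to $X_u$, and order the pairs $(X_u,U_u)$ lexicographically. There is a point $z_u$ such that $(X_u,U_u)$ lies on each side of it with probability $1/2$. If $z_u\ge z_v$, then $w_{vu}\ge1/4$. Thus $w_{uv}>3/4$ implies $z_u<z_v$, and this relation has no cycles.

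Put $\varepsilon=(\Delta-\frac12)/6$ and $A_{uv}=\max(w_{uv}-\frac34,0)/\varepsilon$. The matrix $\mathbf A$ is nilpotent. Its Katz (1953) index $\boldsymbol\theta=\sum_{k<m}(\mathbf A')^k\mathbf 1$ is continuous in $\mathbf F$ and satisfies
$$\theta_v=1+\sum_uA_{uv}\theta_u.$$
Hence $w_{uv}\ge\frac34+\varepsilon$ implies $\theta_u<\theta_v$.

Declare $\theta_u<\theta_v$ if $\widehat w_{uv}\ge\frac34+2\varepsilon$. On $\mathcal A_{uv}(\Delta)$ we have $w_{uv}\ge\frac34+3\varepsilon$. If $\max_rD_r\le\varepsilon/2$, all declarations are therefore correct and all required declarations are made. By (2.1), this event fails with probability at most $2me^{-n\varepsilon^2/2}$, which proves (a).

*Part (b).* We split the cells recursively, in the spirit of the treatment of digraphs without short cycles by Fox et al. (2010). Put $\delta=\Delta/6$ and start with a single block containing all cells.

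If the values $y_u=F_u(x)$ within a block have range at least $\delta$ for some $x$, split the block at the point $r$ of Lemma A.5. Place the cells with $y_u>r$ before those with $y_u<r$. Continue until no split is possible, fixing one choice of splits for each $\mathbf F$. Let $\theta_u$ be the position of the final block containing $u$.

The bounds of Lemma A.5 telescope. Summed over all splits and the cells involved in them, they give
$$\sum|y_u-r|^{-4}\le t^{-4},\qquad t=\frac{\delta}{C_0^{1/4}m}.$$
In particular, $|y_u-r|\ge t$ in every term. Declare $\theta_u<\theta_v$ if
$$\sup_x(\widehat F_u-\widehat F_v)(x)\ge2\delta\qquad\text{and}\qquad\sup_x(\widehat F_v-\widehat F_u)(x)\le t.$$

Consider the event that $\max_uD_u<\delta/2$ and that $|\widehat F_u(x)-y_u|<|y_u-r|/2$ for every split and every cell involved in it. By (2.1) and $e^{-z}\le2/z^2$, it fails with probability at most
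$$2me^{-n\delta^2/2}+\frac{16}{n^2t^4}.$$
On this event no declaration is false. Indeed, if $\theta_u=\theta_v$, then $\|F_u-F_v\|\le\delta$ and the first condition fails. If $\theta_u>\theta_v$, then $\widehat F_v(x)-\widehat F_u(x)>t$ at the split that separated the two cells, so the second condition fails.

On $\mathcal A_{uv}(\Delta)$ we have $F_u\ge F_v$ and $\sup_x(F_u-F_v)(x)\ge w_{uv}-\frac12\ge3\delta$. Both conditions thus hold whenever $D_u+D_v\le t$, which fails with probability at most $4e^{-nt^2/2}$.

Since $\delta\ge mt$, the level and power requirements are both met once $nt^2$ exceeds a constant depending only on $\alpha$ and $\beta$. $\square$
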